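\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathrm{w}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the block RIP recovery theorem for weighted
$\ell_2/\ell_1$ minimization with prior support information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Chen and Ge on the
stable and robust recovery of block signals by weighted $\ell_2/\ell_1$
minimization with any number of prior support estimates. The original proof
follows the method of Cai and Zhang: the tail of the error is written as a
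convex combination of sparse vectors, and these are inserted into a quadratic
identity with a tuned parameter. We need no such decomposition, identity or
parameter. Instead, we apply $I-A'A$ to the head of the error, select the
largest blocks of the image, and use the block RIP on a single index set. The
theorem follows for all admissible parameters and with its original constants.
A few more lines weaken its RIP condition and reduce its error bound.
\end{abstract}

\section{Introduction}

The basic problem of compressed sensing is to estimate a nearly sparse vector
$x\in\R^N$ from the data
\begin{equation}\label{model}
y=Ax+z,\qquad \|z\|_2\leq\varepsilon,
\end{equation}
where the matrix $A\in\R^{n\times N}$ is known and the noise $z$ is not. In the
block version of the problem, the coordinates are divided into $M$ consecutive
groups with sizes $\mathcal{I}=\{d_1,\ldots,d_M\}$. We write $x[i]$ for the
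block with index $i\in[M]=\{1,\ldots,M\}$, and call $x$ block $k$-sparse if at
most $k$ of its blocks are nonzero. The usual estimator minimizes
$\|u\|_{2,1}=\sum_i\|u[i]\|_2$ under the constraint $\|y-Au\|_2\leq\varepsilon$.
Its analysis rests on the following notion of Eldar and Mishali \cite{EM}.

\begin{defi}
For a positive integer $m$, the block restricted isometry constant
$\delta_m^{\mathcal I}$ of $A$ is the least $\delta\geq0$ such that
\begin{equation}\label{rip}
\big|\,\|Au\|_2^2-\|u\|_2^2\,\big|\leq\delta\|u\|_2^2
\end{equation}
for every block $m$-sparse $u$. Inequality \eqref{rip} is called the block
restricted isometry property (block RIP). For real $m>0$, put
$\delta_m^{\mathcal I}=\delta_{\lceil m\rceil}^{\mathcal I}$.
\end{defi}

Eldar and Mishali showed that $\delta_{2k}^{\mathcal I}<\sqrt2-1$ suffices for
the recovery of block $k$-sparse signals. For blocks of size one, Cai and Zhang
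\cite{CZ} found the condition $\delta_{tk}<\sqrt{(t-1)/t}$, which is sharp when
$t\geq4/3$. Chen and Li \cite{CL2} carried it over to general blocks.

Suppose now that disjoint sets
$\widetilde T_1,\ldots,\widetilde T_L\subseteq[M]$, with union $\widetilde T$,
are believed to contain large blocks of $x$. Choose weights
$1\geq\omega_1\geq\cdots\geq\omega_L\geq0$. The weighted $\ell_2/\ell_1$
minimization is
\begin{equation}\label{prog}
\min_{u\in\R^N}\ \sum_{i=1}^M\w_i\|u[i]\|_2
\quad\text{subject to}\quad\|y-Au\|_2\leq\varepsilon,
\qquad
\w_i=\begin{cases}\omega_j,&i\in\widetilde T_j,\\
1,&i\notin\widetilde T.\end{cases}
\end{equation}
For blocks of size one, it was studied by Friedlander, Mansour, Saab and
Y{\i}lmaz \cite{FMSY} and by Chen and Li \cite{CL} with one weight, and by
Needell, Saab and Woolf \cite{NSW} with several. Chen and Ge
\cite[Theorem 3.1]{CG} obtained a high order block RIP condition for arbitrary
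blocks and weights. Later results for weighted $\ell_p$ minimization can be
found in \cite{GCN}.

The proof in \cite{CG} uses the two main devices of \cite{CZ}. One is the
representation of the points of a polytope as convex combinations of sparse
vectors, which Cai and Zhang prove by induction. The other is a quadratic
identity for such combinations, applied with a specially chosen parameter.
These devices persist in other treatments of the sharp bound. The atomic norm
approach of Traonmilin and Gribonval keeps the identity \cite[Fact 3.1]{TG}.
The null space approach of Ranjan and Vidyasagar \cite{RV} keeps the parameter.
The recent analysis of the LASSO by R.~Y.~Zhang keeps the polytope lemma
\cite[Lemma 28]{Z}.

In this paper, we prove the theorem of Chen and Ge without either device. The
idea is that the tail of the error only has to be paired with one vector,
namely the image $g$ of the head under $I-A'A$. It is therefore enough to use
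the block RIP on the head together with the largest remaining blocks of $g$.
No result from the literature on compressed sensing is assumed.

Section \ref{sec2} fixes the notation and proves two lemmas. Section \ref{sec3}
contains the theorem, its proof and a refinement. Section \ref{sec4} concludes.

\section{Preliminaries}\label{sec2}

The transpose of $A$ is $A'$. For $\Gamma\subseteq[M]$, the vector $v[\Gamma]$
is obtained from $v$ by setting the blocks outside $\Gamma$ to zero, and
$\Gamma^c=[M]\setminus\Gamma$. Blocks are always compared by their $\ell_2$
norms, and ties are broken arbitrarily.

The first lemma is the only place where the block RIP is used.

\begin{lem}\label{key}
Let $S\subseteq[M]$, let $s$ be a positive integer, and suppose that
$\delta_{|S|+s}^{\mathcal I}\leq\delta<1$. Then every $v\in\R^N$ satisfies
\begin{equation}\label{keyineq}
\|v[S]\|_2\leq\sqrt{1+\delta}\,\|Av\|_2
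+\delta\sqrt{\|v[S]\|_2^2+\frac{\|v[S^c]\|_{2,1}^2}{s}}.
\end{equation}
\end{lem}

\begin{proof}
Put
\[
\beta=\|v[S^c]\|_{2,1}/s,\qquad H=S\cup\{i:\|v[i]\|_2>\beta\},\qquad
r=s-|H\setminus S|.
\]
Each block in $H\setminus S$ contributes more than $\beta$ to
$\|v[S^c]\|_{2,1}=s\beta$. Hence $0\leq r\leq s$ and
$\|v[H^c]\|_{2,1}\leq r\beta$.

Let $Y=\|v[H]\|_2$ and $g=(I-A'A)v[H]$. Let $U$ index the $r$ largest blocks of
$g$ outside $H$ (all of them if there are fewer). Let $\tau$ be the largest
norm of a block of $g$ outside $H\cup U$ (zero if there is none), so that
$\tau r=\tau|U|$. Since $\|g[i]\|_2\geq\tau$ and $\|v[i]\|_2\leq\beta$ for
$i\in U$,
\begin{equation}\label{greedy}
\begin{split}
\sum_{i\notin H}\|g[i]\|_2\|v[i]\|_2
&\leq\tau\|v[H^c]\|_{2,1}+\beta\sum_{i\in U}\big(\|g[i]\|_2-\tau\big)\\
&\leq\beta\|g[U]\|_{2,1}\leq\beta\sqrt s\,\|g[U]\|_2.
\end{split}
\end{equation}

As $|H\cup U|\leq|S|+s$, the block RIP says that the principal submatrix of the
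symmetric matrix $I-A'A$ on the blocks $H\cup U$ has spectral norm at most
$\delta$. Thus $\|g[H\cup U]\|_2\leq\delta Y$. By \eqref{greedy} and the
Cauchy--Schwarz inequality,
\[
Y^2-\langle Av[H],Av\rangle=\langle g,v\rangle
\leq Y\|g[H]\|_2+\beta\sqrt s\,\|g[U]\|_2
\leq\delta Y\sqrt{Y^2+s\beta^2}.
\]
We use $\|Av[H]\|_2\leq\sqrt{1+\delta}\,Y$ and divide by $Y$ to get
\[
Y-\delta\sqrt{Y^2+s\beta^2}\leq\sqrt{1+\delta}\,\|Av\|_2,
\]
which also holds if $Y=0$. The left side increases with $Y$ because $\delta<1$.
So we may replace $Y$ by $\|v[S]\|_2\leq Y$, and this gives \eqref{keyineq}.
\end{proof}

\begin{rmk}
The individual steps have precedents. Enlarging $S$ by a threshold is taken
from \cite{CZ}. Pairing $Av$ with the image of the head is as in Cand\`es
\cite{C}. The bound for submatrices of $I-A'A$ is the standard tool in the
analysis of hard thresholding \cite[Chapter 6]{FR}. Estimate \eqref{greedy} is
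the classical greedy bound for the fractional knapsack problem, and is the dual
counterpart of the polytope lemma. What we have not seen elsewhere is their
combination, with $U$ chosen from $g$, as a route to the bound of Cai and Zhang.

For $Av=0$, inequality \eqref{keyineq} becomes
$\|v[S]\|_2\leq\delta\|v[S^c]\|_{2,1}/\sqrt{(1-\delta^2)s}$. This constant is
already known from the method of \cite{CZ}; see for instance \cite{Z}.
\end{rmk}

We turn to the weights. Fix a positive integer $k$, let $x_k$ be a best block
$k$-sparse approximation of $x$ in $\|\cdot\|_{2,1}$, and let $T$ be its block
support. Then $|T|\leq k$ and $x_k=x[T]$. Put $\omega_0=1$ and
$\omega_{L+1}=0$, and for $1\leq j\leq L+1$ define
\[
\mu_j=\omega_{j-1}-\omega_j,\qquad
V_j=\bigcup_{l=j}^L\widetilde T_l,\qquad
E_j=(T\setminus V_j)\cup(V_j\setminus T),
\]
where $V_{L+1}=\emptyset$. The numbers $\mu_j$ are nonnegative and sum to one.
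Finally, let
\[
Z=\sum_{i\notin T}\w_i\|x[i]\|_2 .
\]

The next inequality is due to \cite{FMSY} for one weight, to \cite{NSW} for
several weights, and to \cite{CG} for blocks. Its proof becomes short when one
compares the coefficients of each block.

\begin{lem}[Block cone constraint]\label{cone}
Assume \eqref{model}. If $\hat x$ solves \eqref{prog} and $h=\hat x-x$, then
\[
\|h[T^c]\|_{2,1}\leq\sum_{j=1}^{L+1}\mu_j\|h[E_j]\|_{2,1}+2Z.
\]
\end{lem}

\begin{proof}
Since $x$ is feasible, the triangle inequality gives
\[
0\geq\sum_i\w_i\big(\|x[i]+h[i]\|_2-\|x[i]\|_2\big)
\geq\sum_{i\notin T}\w_i\|h[i]\|_2-\sum_{i\in T}\w_i\|h[i]\|_2-2Z.
\]
Therefore
\[
\|h[T^c]\|_{2,1}\leq\sum_{i\in T}\w_i\|h[i]\|_2
+\sum_{i\notin T}(1-\w_i)\|h[i]\|_2+2Z.
\]
By telescoping, $\sum_{j:\,i\notin V_j}\mu_j=\w_i$ for every $i$. Hence
$\sum_{j:\,i\in E_j}\mu_j$ equals $\w_i$ for $i\in T$ and $1-\w_i$ for
$i\notin T$, as required.
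\end{proof}

\section{Main results}\label{sec3}

Let $\rho_j\geq0$ and $\alpha_j\in[0,1]$ describe the size and the accuracy of
the $j$th support estimate, so that $|\widetilde T_j|=\rho_jk$ and
$|\widetilde T_j\cap T|=\alpha_j\rho_jk$. Put
\[
\gamma_j=1+\sum_{l=j}^L(1-2\alpha_l)\rho_l\qquad(1\leq j\leq L+1).
\]
Then $\gamma_{L+1}=1$, each $\gamma_jk$ is an integer, and
$|E_j|=|T|+(\gamma_j-1)k\leq\gamma_jk$.

\begin{thm}[Chen and Ge \cite{CG}, Theorem 3.1]\label{main}
Let $x\in\R^N$ be arbitrary, assume \eqref{model}, and let $\hat x$ be any
solution of \eqref{prog}. Define
\[
\Upsilon_L=\sum_{j=1}^{L+1}\mu_j\sqrt{\gamma_j},\qquad
d=\begin{cases}
1,&\omega_1=\cdots=\omega_L=1,\\
\max\limits_{1\leq j\leq L}b_j\max\{1,\gamma_j\},&\text{otherwise},
\end{cases}
\]
where $b_1=1$ and $b_j=\operatorname{sgn}\mu_j$ for $j\geq2$. Let $t>d$, put
$Q=t-d+\Upsilon_L^2$, and suppose that
\begin{equation}\label{cond}
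\delta:=\delta_{tk}^{\mathcal I}<\theta:=\sqrt{\frac{t-d}{t-d+\Upsilon_L^2}}.
\end{equation}
Then
\begin{equation}\label{bound}
\|\hat x-x\|_2\leq2D_0\varepsilon+\frac{2D_1}{\sqrt k}Z,
\end{equation}
where
\[
D_0=\frac{\theta\sqrt{2(1+\delta)}}{\theta-\delta},\qquad
D_1=\frac{\sqrt2\,\delta\Upsilon_L+\sqrt{Q(\theta-\delta)\delta}}
{Q(\theta-\delta)}+\frac1{\sqrt d}.
\]
\end{thm}

\begin{proof}
Write $h=\hat x-x$, $\Upsilon=\Upsilon_L$ and $P=2Z/\sqrt k$. By the definition
of $d$, the number $dk$ is an integer, $d\geq1$, and $\gamma_j\leq d$ whenever
$\mu_j>0$. In particular $\Upsilon\leq\sqrt d$. Let $S$ index the $dk$ largest
blocks of $h$ (all of them if $M<dk$), and put $X=\|h[S]\|_2$.

We first bound the tail. If $\mu_j>0$, then $|E_j|\leq\gamma_jk\leq dk$, so
$\|h[E_j]\|_{2,1}\leq\sqrt{\gamma_jk}\,X$. As $|T|\leq|S|$, Lemma \ref{cone}
yields
\begin{equation}\label{tail}
\|h[S^c]\|_{2,1}\leq\|h[T^c]\|_{2,1}\leq\sqrt k\,(\Upsilon X+P).
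\end{equation}
Every block of $h$ outside $S$ has norm at most $X/\sqrt{dk}$. Hence
\begin{equation}\label{total}
\|h\|_2^2\leq X^2+\frac{X(\Upsilon X+P)}{\sqrt d}
\leq2X^2+\frac{XP}{\sqrt d}
\leq\Big(\sqrt2X+\frac{P}{\sqrt{8d}}\Big)^2.
\end{equation}

Next we bound $X$. Both $x$ and $\hat x$ are feasible, so
$\|Ah\|_2\leq2\varepsilon$. Apply Lemma \ref{key} to $h$ with the integer
$s=\lceil tk\rceil-dk\geq(t-d)k>0$. Together with \eqref{tail}, it gives
\begin{equation}\label{scalar}
X\leq2\varepsilon\sqrt{1+\delta}+\delta W(X),\qquad
W(X):=\sqrt{X^2+\frac{(\Upsilon X+P)^2}{t-d}}.
\end{equation}

It remains to solve this scalar inequality. Since $\theta^2=(t-d)/Q$,
\[
\theta XW(X)\leq\frac{X^2+\theta^2W(X)^2}{2}
=X^2+\frac{\Upsilon PX}{Q}+\frac{P^2}{2Q}.
\]
Multiplying \eqref{scalar} by $\theta X$, we therefore obtain
\[
(\theta-\delta)X^2\leq
\Big(2\varepsilon\theta\sqrt{1+\delta}+\frac{\delta\Upsilon P}{Q}\Big)X
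+\frac{\delta P^2}{2Q}.
\]
If $aX^2\leq bX+c$ with $a>0$ and $b,c\geq0$, then $X\leq b/a+\sqrt{c/a}$. Thus
\begin{equation}\label{head}
\sqrt2X\leq2D_0\varepsilon+\Big(D_1-\frac1{\sqrt d}\Big)P,
\end{equation}
and \eqref{bound} follows from \eqref{total}.
\end{proof}

\begin{rmk}
Theorem \ref{main} differs from the statement in \cite{CG} only in notation.
The terms $j=L+1$ and $j=1$ of $\Upsilon_L$ are written there separately, as
$\omega_L$ and $(1-\omega_1)\sqrt{\gamma_1}$. The quantity $\max\{1,\gamma_j\}$
appears as
\[
1-\sum_{l=j}^L\alpha_l\rho_l
+\max\Big\{\sum_{l=j}^L\alpha_l\rho_l,\ \sum_{l=j}^L(1-\alpha_l)\rho_l\Big\},
\]
and the factor $\theta$ in $D_0$ appears as $\sqrt{(t-d)Q}/Q$. With
$\Omega=\omega_1+\cdots+\omega_L$, the approximation term in \cite{CG} is
\[
\Omega\|x-x_k\|_{2,1}+(1-\Omega)\|x[\widetilde T^c\cap T^c]\|_{2,1}
-\sum_{j=1}^L(\Omega-\omega_j)\|x[\widetilde T_j\cap T^c]\|_{2,1}.
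\]
This equals $Z$, because each $\|x[i]\|_2$ with $i\notin T$ has total
coefficient $\w_i$.
\end{rmk}

The proof of Theorem \ref{main} is now complete. We add that the same argument
gives somewhat more.

\begin{pro}\label{refine}
\begin{description}
\item[{\rm(1)}] In \eqref{bound}, $D_1$ may be replaced by the smaller constant
\[
D_1^*=\frac{\sqrt2\,\delta}{\sqrt{(t-d)(1-\delta^2)}-\delta\Upsilon_L}
+\frac1{\sqrt{8d}}.
\]
\item[{\rm(2)}] Theorem \ref{main} and part {\rm(1)} remain true if
$\Upsilon_L$ is replaced throughout by
\[
\Upsilon_*=\Big(\sum_{i,j=1}^{L+1}\mu_i\mu_j\min\{\gamma_i,\gamma_j\}\Big)^{1/2}
\leq\Upsilon_L.
\]
\end{description}
\end{pro}

\begin{proof}
(1) Let $X_0=\delta P/\big(\sqrt{(t-d)(1-\delta^2)}-\delta\Upsilon\big)$. The
denominator is positive by \eqref{cond}. We have
$\delta(\Upsilon X_0+P)=\sqrt{(t-d)(1-\delta^2)}\,X_0$, and so
$\delta W(X_0)=X_0$. By the triangle inequality in $\R^2$, the function $W$ is
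Lipschitz with constant $1/\theta$. If $X\geq X_0$, then \eqref{scalar} gives
\[
X-X_0\leq2\varepsilon\sqrt{1+\delta}+\frac\delta\theta(X-X_0).
\]
So in every case $\sqrt2X\leq2D_0\varepsilon+\sqrt2X_0$, and \eqref{total}
gives the claimed bound. The number $X_0$ itself satisfies \eqref{scalar}, and
hence \eqref{head}, with $\varepsilon=0$. Taking $P=1$ shows that $D_1^*<D_1$.

(2) Let $h_1^*\geq h_2^*\geq\cdots$ be the block norms of $h$, followed by
zeros. Put $c_l=\sum_{j:\,\gamma_jk\geq l}\mu_j$ for $l\geq1$. Then $c_l=0$ for
$l>dk$, and $\sum_lc_l^2=k\Upsilon_*^2$. Therefore
\[
\sum_j\mu_j\|h[E_j]\|_{2,1}\leq\sum_{l=1}^{dk}c_lh_l^*
\leq\sqrt k\,\Upsilon_*X,
\]
so \eqref{tail} holds with $\Upsilon_*$. Moreover
$\Upsilon_*\leq\Upsilon_L\leq\sqrt d$, since
$\min\{\gamma_i,\gamma_j\}\leq\sqrt{\gamma_i\gamma_j}$. The arguments after
\eqref{tail} use only that inequality and $0\leq\Upsilon\leq\sqrt d$.
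\end{proof}

For example, take $L=1$, $\omega_1=0.5$, $\rho_1=1$, $\alpha_1=0.9$ and $t=2$.
Part (2) raises the bound on $\delta_{2k}^{\mathcal I}$ in \eqref{cond} from
about $0.810$ to about $0.845$.

\section{Conclusion}\label{sec4}

We have derived the recovery theorem of Chen and Ge from the cone constraint
and the single inequality \eqref{keyineq}, and proved both directly. The sparse
representation of a polytope, the quadratic identity with its tuned parameter,
and the power sum inequality of \cite[Lemma 5.3]{CZ1} are all used in
\cite{CG}, and none of them is needed here. The cases of a vanishing tail, of
$\Upsilon_L=0$ and of nonintegral $tk$ require no separate treatment. With all
weights equal to one, the argument also gives short proofs of the sufficiency
of $\delta_{tk}^{\mathcal I}<\sqrt{(t-1)/t}$ for the $\ell_2$-constrained
programs of \cite{CZ} and \cite{CL2}.

\end{document}
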